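\documentclass[reqno,11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ba}{\mathbf a}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bP}{\mathbf P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\Lip}{Lip}

\title{The sharp exponent for the relaxation gap of Gilbert--Steiner problems in $\R^n$}
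\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The single sink Gilbert--Steiner problem with exponent $\alpha\in(0,1)$ is a mass minimization problem for integral currents whose multiplicities are measured in the $\ell^{1/\alpha}$ norm. We determine how much is lost in its convex relaxation. For $N$ terminals in $\R^n$, the ratio between the two minima is bounded independently of $N$ if and only if $\alpha>1-1/n$. Otherwise its largest value is $(\log N)^{\gamma+o(1)}$, with an explicit exponent $\gamma$ which involves the integer part of $1/(1-\alpha)$. The upper bound follows from a multiscale capacity estimate valid for every finite measure on $\R^n$.
\end{abstract}

\section{Introduction}

Let $P_1,\dots,P_{N-1}\in\R^n$ be sources of unit mass, let $P_N$ be a sink, and fix $0<\alpha<1$. In the Gilbert--Steiner problem \cite{BeCaMo,Xia} one looks for simple rectifiable curves $\lambda_i$ from $P_i$ to $P_N$ which solve
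$$
\inf\left\{\int_{\cup_i\lambda_i}\theta(x)^\alpha\,d\mathcal H^1(x),\quad \theta=\sum_{i=1}^{N-1}\mathbf 1_{\lambda_i}\right\}.
\leqno{(I_\alpha)}
$$
Marchese and Massaccesi \cite{MaMa2,MaMa} observed that $\theta^\alpha$ is the $\ell^{1/\alpha}$ norm of the vector $(\mathbf 1_{\lambda_i})_i$. The cost is therefore a norm $\|\Lambda\|_\alpha$ of the family $\Lambda=(\Lambda_1,\dots,\Lambda_{N-1})$ of integral currents carried by the curves. This formulation underlies the Ginzburg--Landau approximation of Bonafini, Orlandi and Oudet \cite{BOO}. Allowing real multiplicities leads to the convex problem
$$
\inf\left\{\|\Lambda\|_\alpha\,:\,\Lambda_i\text{ a normal $1$-current},\ \partial\Lambda_i=\delta_{P_N}-\delta_{P_i}\right\},
\leqno{(R_\alpha)}
$$
whose value limits the lower bounds for $(I_\alpha)$ that a calibration can certify.

The comparison between the two problems was raised, in the Steiner case $\alpha=0$, in \cite[Section 4]{MaMa}. Particular networks are calibrated in \cite{MaMa2,MaMa,MaOuVe}, a three dimensional one is treated in \cite{BOO} by restricting the class of competitors, and the existence of a calibration is a hypothesis in the correspondence between optimal networks and energy minimizing maps of \cite{BLMO}. For $\alpha=0$ the regular pentagon shows that relaxation can lower the minimum \cite[Example 2.2]{BoOu}, although the competitor exhibited there gains less than $0.2\%$. For scalar multiplicities, normal and integral fillings have recently been proved comparable in all dimensions \cite{GMRT}. In our setting the rank of the coefficient group grows with $N$, and arguing one component at a time only bounds the ratio by $N^{1-\alpha}$. To our knowledge, its true order has not been determined.

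In this paper we find the exact exponent of growth of the largest ratio $\Gamma(N)$ between the values of $(I_\alpha)$ and $(R_\alpha)$, for every $n\ge2$ and every $\alpha\in(0,1)$ (see Theorem \ref{thm:main}). Set $q=1/(1-\alpha)$. If $q>n$, then $\Gamma$ is bounded. If $q\le n$, then
\[
c\,(\log N)^\gamma\le\Gamma(N)\le C(\log N)^\gamma(\log\log N)^4,
\]
where
\begin{equation}\label{eq:gamma}
\gamma=\max\left\{\frac1{\lceil q\rceil},\ \frac1q-\frac{q-\lfloor q\rfloor}{q\max\{q,2\}}\right\}.
\end{equation}
In the plane, for instance, $\gamma=1-3\alpha/2$ for $\alpha\le1/3$ and $\gamma=1/2$ for $1/3\le\alpha\le1/2$, while the ratio is bounded for $\alpha>1/2$. The iterated logarithm can be dropped when $q$ is an integer. We do not know whether it can be dropped in general.

The number $q$ is the critical dimension for irrigation \cite{DeSo}: when the sources fill a $q$-dimensional set, each of about $\log N$ scales contributes the same amount to $(I_\alpha)$. A relaxed competitor gains if the flows of all these scales are spread over one diffuse network, where they add up in $\ell^{1/\alpha}$. For integer $q$ a $q$-plane is such a network, and $\gamma=1-\alpha$. For other values of $q$ one would need a set of fractional dimension which is as rich in curves as a plane. Such spaces exist abstractly \cite{Laakso}, but the results of \cite{Cheeger,DMR,DR} rule them out as subsets of $\R^n$; see also \cite{ACP}, and \cite{DES} for a quantitative theory of tangent fields. The main step of our proof, Theorem \ref{thm:cap}, is a form of this obstruction which has the optimal exponent and makes no assumption on the measure. It does not use the works just quoted. It relies instead on the subadditive Dirichlet matrices of homogenization theory \cite{AKM,DaMo}.

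We fix the notation in Section \ref{sec:pre} and compare both problems with a dyadic sum in Section \ref{sec:dyadic}. Section \ref{sec:cap} contains the capacity estimate. In Section \ref{sec:gap} we construct the extremal configurations and prove the main theorem.

\section{Preliminaries and notations}\label{sec:pre}

Throughout, $n\ge2$ and $0<\alpha<1$ are fixed, $\gamma$ is given by \eqref{eq:gamma}, and
\[
p=\frac1\alpha,\qquad q=\frac1{1-\alpha},\qquad \bar q=\max\{q,2\},\qquad j=\lfloor q\rfloor,\qquad m=\lceil q\rceil .
\]
Thus $p$ and $q$ are conjugate. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $n$ and $\alpha$, and $X\simeq Y$ if $X\lesssim Y\lesssim X$. Open and closed balls are denoted by $B(x,r)$ and $\bar B(x,r)$. The side of a cube $Q$ is $\ell(Q)$, and $\mathcal D_k$ is the family of half-open dyadic cubes of side $2^{-k}$. Matrices carry the Euclidean norm, and symmetric matrices are ordered as quadratic forms.

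\smallskip
\textbf{Currents and masses.} We identify $1$-currents of finite mass with finite $\R^n$-valued measures, so that $\partial\Lambda_i=\delta_{P_N}-\delta_{P_i}$ means $\int\nabla\phi\cdot d\Lambda_i=\phi(P_N)-\phi(P_i)$ for all $\phi\in C_c^\infty(\R^n)$. Writing $\Lambda_i=f_i\sigma$ with a common positive measure $\sigma$, we set
\[
|\Lambda|_\alpha=\Big(\sum_i|f_i|^p\Big)^{1/p}\sigma,\qquad \|\Lambda\|_\alpha=|\Lambda|_\alpha(\R^n).
\]

\begin{remark}\label{rem:norms}
The $\Psi_\alpha$-mass of \cite{BOO} and the mass of \cite{MaMa2} use, respectively, the injective and the projective norm of the matrix $(f_i)_i\in\ell^2\otimes\ell^p$. They agree with $\|\cdot\|_\alpha$ on rectifiable currents. In general all three lie between the maximum and the sum of the $n$ numbers $\int(\sum_i|f_i\cdot e_l|^p)^{1/p}d\sigma$. They thus differ by a factor at most $n$, and our estimates hold for each of them.
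\end{remark}

\begin{definition}
For $A=(P_1,\dots,P_N)$, let $I_\alpha(A)$ and $R_\alpha(A)$ be the values of $(I_\alpha)$ and $(R_\alpha)$. The relaxation gap $\Gamma(N)$ is the supremum of $I_\alpha(A)/R_\alpha(A)$ over all configurations of at least two and at most $N$ distinct points of $\R^n$.
\end{definition}

Clearly $R_\alpha\le I_\alpha$. Moving one point by a distance $t$ changes each value by at most $Nt$. We may therefore allow repeated points, not all equal, without changing $\Gamma$. We always take $P_N=0$ and put $\mu=\sum_{i<N}\delta_{P_i}$.

If $\Lambda$ is a competitor in $(R_\alpha)$ and the functions $\phi_i\in C_c^\infty(\R^n)$ vanish at $0$, H\"older's inequality gives
\begin{equation}\label{eq:dual}
\sum_i\phi_i(P_i)\le\int\Big(\sum_i|\nabla\phi_i|^q\Big)^{1/q}d|\Lambda|_\alpha .
\end{equation}
By mollification, compactly supported Lipschitz functions vanishing at $0$ satisfy
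\begin{equation}\label{eq:dualLip}
\sum_i\phi_i(P_i)\le R_\alpha(A)\,\Big\|\sum_i|\nabla\phi_i|^q\Big\|_{L^\infty}^{1/q}.
\end{equation}
In particular $R_\alpha(A)\ge\max_i|P_i|$.

\smallskip
\textbf{Diffuse flows.} Given $x,y\in\R^d$, average the broken lines $[x,z,y]$ over $z$ in the $(d-1)$-disc of radius $|x-y|$ which is centred at $(x+y)/2$ and orthogonal to $x-y$. For $d=1$ take the segment. The result is a vector field $F_{x,y}\in L^1(\R^d;\R^d)$ with boundary $\delta_y-\delta_x$, supported in $\bar B(x,2|x-y|)$, such that
\begin{equation}\label{eq:F}
|F_{x,y}(z)|\lesssim|z-x|^{1-d}+|z-y|^{1-d}.
\end{equation}
If $d<q$, that is $(d-1)p<d$, it follows that
\begin{equation}\label{eq:Fp}
\|F_{x,y}\|_{L^p(\R^d)}\lesssim|x-y|^{1-d/q}.
\end{equation}

\section{Gilbert--Steiner problems and dyadic sums}\label{sec:dyadic}

We begin with the lower bound for $I_\alpha$ which will be used in all the examples.

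\begin{lemma}\label{lem:lower}
For every configuration $A$,
\[
I_\alpha(A)\ge\alpha\sum_{i<N}\int_0^{|P_i|}\mu(\bar B(P_i,2r))^{-1/q}\,dr.
\]
\end{lemma}

\begin{proof}
Call $g_i(r)$ the integrand. Fix $x$ and order the sources by increasing distance from $x$. If $P_i$ is the $k$-th, then $\bar B(P_i,2|x-P_i|)$ contains the first $k$, and so $g_i(|x-P_i|)\le k^{\alpha-1}$. Hence, for any competitor in $(I_\alpha)$,
\[
\sum_i\mathbf 1_{\lambda_i}(x)\,g_i(|x-P_i|)\le\sum_{k=1}^{\theta(x)}k^{\alpha-1}\le\frac{\theta(x)^\alpha}{\alpha}.
\]
We integrate with respect to $\mathcal H^1$ and use that $\lambda_i$ meets every sphere $\partial B(P_i,r)$ with $0<r<|P_i|$.
\end{proof}

Let $\cW$ be the family of dyadic cubes with $\mu(Q)>0$ and $\dist(0,Q)\ge\ell(Q)$. For $\cF\subset\cW$ and integers $t\ge0$ we set
\[
W(\cF)=\sum_{Q\in\cF}\ell(Q)\mu(Q)^\alpha,\qquad \cW_t=\Big\{Q\in\cW: 2^t\le\frac{\dist(0,Q)}{\ell(Q)}<2^{t+1}\Big\}.
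\]
Item (i) below is the usual dyadic construction of \cite{BeCaMo,Xia}.

\begin{lemma}\label{lem:dyadic}
The following estimates hold.
\begin{itemize}
\item[(i)] $I_\alpha(A)\lesssim W(\cW)$.
\item[(ii)] If no point lies in more than $M$ of the sets $\{\dist(\cdot,Q)\le\ell(Q)/2\}$, $Q\in\cF$, then $W(\cF)\lesssim M^{1/q}R_\alpha(A)$.
\item[(iii)] $W(\cW_t)\lesssim\min\{1,2^{t(n/q-1)}\}\,R_\alpha(A)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Each source $P_i\ne0$ lies in a maximal cube $Q^*$ of $\cW$, and $\dist(0,Q^*)\simeq\ell(Q^*)$. Join $P_i$ to the centre of $Q^*$ through the centres of the dyadic cubes $Q$ with $P_i\in Q\subset Q^*$, and then go straight to $0$. The segment leaving the centre of $Q$ has length $\lesssim\ell(Q)$ and is used by $\mu(Q)$ sources. Extracting simple curves and using the subadditivity of $\theta\mapsto\theta^\alpha$, we obtain (i).

(ii) We may suppose $\cF$ finite. Let
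\[
\psi_Q=\min\Big\{\frac{\ell(Q)}4,\Big(\frac{\ell(Q)}2-\dist(\cdot,Q)\Big)_+\Big\},\qquad \phi_i=\sum_{Q\in\cF,\ Q\ni P_i}\mu(Q)^{-1/q}\psi_Q .
\]
If $P_i\in Q$ and $\nabla\psi_Q(x)\neq0$, then $|x-P_i|\simeq\ell(Q)$. So boundedly many terms contribute to $\nabla\phi_i(x)$, and $\sum_i|\nabla\phi_i|^q\lesssim\sum_Q|\nabla\psi_Q|^q\le M$. Since $\phi_i(0)=0$ and $\sum_i\phi_i(P_i)=W(\cF)/4$, we conclude by \eqref{eq:dualLip}.

(iii) If $Q\in\cW_t$ and $\dist(x,Q)\le\ell(Q)/2$, then $\ell(Q)\simeq2^{-t}|x|$. Thus (ii) applies with $M\lesssim1$ and gives $W(\cW_t)\lesssim R_\alpha(A)$. The same bound holds for the family of maximal cubes, which is contained in boundedly many $\cW_t$. Finally, the cubes of $\cW_t$ inside a maximal cube $Q^*$ have side $\simeq2^{-t}\ell(Q^*)$. They have bounded overlap and their number is $\lesssim2^{tn}$. By H\"older's inequality they contribute $\lesssim2^{-t}2^{tn/q}\ell(Q^*)\mu(Q^*)^\alpha$, and we sum over $Q^*$.
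\end{proof}

\section{Capacity estimates for arbitrary measures}\label{sec:cap}

In this section $1<q<n$ and $q$ is not an integer, so that $m=j+1\le n$ and $q\gamma<1$. For a finite positive measure $\sigma$ on $\R^n$ we define
\[
\capa_\sigma(y;r,R)=\inf\Big\{\int|\nabla\phi|^q\,d\sigma:\ \phi\in C_c^\infty(B(y,R)),\ \phi=1\text{ on }B(y,r)\Big\}.
\]

\begin{theorem}\label{thm:cap}
Let $K\ge K_0(n,\alpha)$ be an integer and let $T$ be the power of two in $[K^3,2K^3)$. For $0\le k<K$, let $Z_k$ be a finite set with at most one point in each cube of $\mathcal D_k$. Then every finite positive measure $\sigma$ satisfies
\[
\sum_{k=0}^{K-1}2^{-kq}\sum_{y\in Z_k}\capa_\sigma(y;2^{-k}/T,2^{-k}T)\lesssim K^{q\gamma}(\log K)^{\bar q+2}\,\sigma(\R^n).
\]
\end{theorem}

Radial cut-off functions give the bound $K\sigma(\R^n)$. To improve on it we attach a conductivity matrix to each cube. If this matrix has $m$ large eigenvalues, the measure is almost invariant in $m>q$ directions, and small boxes have small capacity. Otherwise it is cheap to cut off in all but $j<q$ directions, and long flat boxes have small capacity. Proposition \ref{prop:cube} treats these two cases and all the intermediate ones together.

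\subsection{Conductivity matrices}

Until the proof of Theorem \ref{thm:cap} we assume that $\sigma$ has a continuous positive density. We fix grids $\cG_0,\dots,\cG_K$ of open cubes, each tiling $\R^n$ up to a null set, where $\cG_{h+1}$ is obtained by dividing every cube of $\cG_h$ into $T^{2n}$ equal cubes, its children. The symbol $Q'$ always stands for a child of $Q$.

Let $\nu\ge\sigma$ be a finite absolutely continuous measure. Denote by $\Lip_0(Q)$ the Lipschitz functions on $\bar Q$ which vanish on $\partial Q$, and by $X(Q)$ the closure of their gradients in $L^2(Q,\nu;\R^n)$. The formula
\[
\xi\cdot\ba(Q)\xi=\inf_{\zeta\in\Lip_0(Q)}\int_Q|\xi+\nabla\zeta|^2\,d\nu=\dist^2(\xi,X(Q))
\]
defines a symmetric matrix. We put
\[
\delta=K^{-1/2},\qquad \bA_Q=\frac{\ba(Q)}{\nu(Q)},\qquad \bB_Q=(\bA_Q+\delta^2\Id)^{1/2}.
\]
Then $0\le\bA_Q\le\Id$, and the eigenvalues of $\bB_Q$ lie in $[\delta,\sqrt2]$. Gluing competitors shows that $\bD_Q:=\sum_{Q'}\ba(Q')-\ba(Q)\ge0$, and by telescoping
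\begin{equation}\label{eq:tele}
\sum_{h<K}\sum_{Q\in\cG_h}\tr\bD_Q\le n\,\nu(\R^n).
\end{equation}

\smallskip
\textbf{Choice of the measure.} We first show that, for a suitable $\nu$, these quadratic forms control $q$-energies with respect to $\sigma$ at all scales at once.

\begin{lemma}\label{lem:nu}
There are an absolutely continuous measure $\nu\ge\sigma$ with $\nu(\R^n)\lesssim(\log K)^{\bar q-2}\sigma(\R^n)$, and maps $u_0,\dots,u_K\in W^{1,q}_{\rm loc}(\R^n;\R^n)$, such that for every $Q\in\cG_h$ and every unit vector $\xi$
\begin{equation}\label{eq:uh}
u_h\in\bar Q\ \text{ a.e. in }Q,\qquad \int_Q|\nabla(\xi\cdot u_h)|^q\,d\sigma\le\nu(Q)\,(\xi\cdot\bA_Q\xi)^{q/\bar q}.
\end{equation}
\end{lemma}

\begin{proof}
On each $Q\in\cG_h$ let $u_h$ be the unique minimizer of $\int_Q|Du|^{\bar q}d\sigma$ in $\mathrm{id}+W_0^{1,\bar q}(Q;\R^n)$. It takes values in $\bar Q$, since projecting onto $\bar Q$ does not increase the energy. The numbers $J_h=\int_{\R^n}|Du_h|^{\bar q}d\sigma$ are nondecreasing in $h$, and $J_K\lesssim\sigma(\R^n)$. For $h<h'$ the map $(u_h+u_{h'})/2$ is a competitor for $u_h$, so Clarkson's inequality gives
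\[
\int\Big|\frac{Du_h-Du_{h'}}2\Big|^{\bar q}d\sigma\le\frac{J_h+J_{h'}}2-J_h=\frac{J_{h'}-J_h}{2}.
\]
We now use the chaining argument of Rademacher and Menshov. By the binary expansion of $h$,
\[
U:=\max_h|Du_h|\le|Du_0|+\sum_{0\le l\le\log_2K}\Big(\sum_{1\le i\le K2^{-l}}|Du_{i2^l}-Du_{(i-1)2^l}|^{\bar q}\Big)^{1/\bar q}.
\]
Each term has norm $\lesssim\sigma(\R^n)^{1/\bar q}$ in $L^{\bar q}(\sigma)$. By H\"older's inequality, the measure $\nu=\max\{1,U\}^{\bar q-2}\sigma$ has the required mass.

Let $w=|Du_h|^{\bar q-2}$, with $w=1$ if $\bar q=2$. The Euler--Lagrange equation reads $\int_Qw\nabla(\xi\cdot u_h)\cdot\nabla\phi\,d\sigma=0$ for $\phi\in W_0^{1,\bar q}(Q)$. Take $\phi=\xi\cdot x+\zeta-\xi\cdot u_h$ with $\zeta\in\Lip_0(Q)$. The Cauchy--Schwarz inequality yields
\[
\int_Q|\nabla(\xi\cdot u_h)|^{\bar q}d\sigma\le\int_Qw|\nabla(\xi\cdot u_h)|^2d\sigma\le\int_Qw|\xi+\nabla\zeta|^2d\sigma\le\int_Q|\xi+\nabla\zeta|^2d\nu .
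\]
Taking the infimum over $\zeta$, and applying H\"older's inequality if $q<2$, we get \eqref{eq:uh}.
\end{proof}

\textbf{Approximate invariance.} From now on $\nu$ is the measure of Lemma \ref{lem:nu}. The next lemma says that $\nu$ is almost translation invariant along the well conducting directions, with errors which are square summable over the scales.

\begin{lemma}\label{lem:inv}
There are functions $\eps_h\ge\delta$, $0\le h<K$, constant on the cubes of $\cG_{h+1}$, such that
\begin{equation}\label{eq:carleson}
\sum_{h<K}\int\eps_h^2\,d\nu\lesssim\log K\;\nu(\R^n)
\end{equation}
and such that the following holds for each $Q\in\cG_h$, with $\eps=\eps_h$ and $\bB=\bB_Q$.
\begin{itemize}
\item[(i)] $|\bB_{Q'}-\bB|\le\eps$ on each child $Q'$.
\item[(ii)] Let $\bB\xi=\beta\xi$ with $|\xi|=1$, and let $\zeta\in C_c^2(Q)$. Let $\ell'$ be the side of the children, and let $S$ be the union of those whose closure meets the support of $\zeta$. Then
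\[
\beta^2\Big|\int\partial_\xi\zeta\,d\nu\Big|\lesssim\int\big(\eps\beta|\nabla\zeta|+\eps|\bB\nabla\zeta|+\eps^2|\nabla\zeta|\big)d\nu+K\ell'\|D^2\zeta\|_\infty\int_S\eps^2d\nu .
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the increments of $\bB$.} For positive definite matrices $M,M'$ one has the following form of Klein's inequality:
\[
|M'^{1/2}-M^{1/2}|^2\le\tr(M'\log M'-M'\log M-M'+M).
\]
Indeed, apply the scalar inequality $(\sqrt{x'}-\sqrt x)^2\le x'\log(x'/x)-x'+x$ to each pair of eigenvalues, multiply by the squared scalar product of the corresponding unit eigenvectors, and sum. We use this with $M=\bB_Q^2$ and $M'=\bB_{Q'}^2$. Let $\Phi(Q)=\nu(Q)\tr(\bB_Q^2\log\bB_Q^2)$, so that $|\Phi(Q)|\lesssim\nu(Q)$. Since $\sum_{Q'}\nu(Q')\bB_{Q'}^2=\nu(Q)\bB_Q^2+\bD_Q$ and $-\log\bB_Q^2\le(\log K)\Id$, we find
\[
\sum_{Q'}\nu(Q')|\bB_{Q'}-\bB_Q|^2\le\sum_{Q'}\Phi(Q')-\Phi(Q)+\log K\,\tr\bD_Q .
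\]
Telescoping and \eqref{eq:tele} give
\begin{equation}\label{eq:incr}
\sum_{h<K}\sum_{Q\in\cG_h}\sum_{Q'}\nu(Q')|\bB_{Q'}-\bB_Q|^2\lesssim\log K\;\nu(\R^n).
\end{equation}

\emph{Step 2: definition of $\eps_h$.} Fix $Q\in\cG_h$. On each child choose a Lipschitz map $v$, equal to the identity on $\partial Q'$, with
\[
\int_{Q'}|Dv|^2d\nu\le\tr\ba(Q')+\delta^2\nu(Q').
\]
After truncating its components, we may assume that $v$ maps $\bar Q'$ into itself. The matrix $\int_{Q'}Dv\,Dv^Td\nu-\ba(Q')$ is nonnegative and has trace at most $\delta^2\nu(Q')$. Therefore
\begin{equation}\label{eq:gram}
\bB_{Q'}^2-\delta^2\Id\le\frac1{\nu(Q')}\int_{Q'}Dv\,Dv^Td\nu\le\bB_{Q'}^2 .
\end{equation}
These maps glue to a Lipschitz map $v$ on $\bar Q$. Let $\bP$ be the matrix field whose rows are the orthogonal projections onto $X(Q)$ of the rows of $Dv$. As $\nabla v^i-e_i\in X(Q)$, Pythagoras' theorem gives
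\[
\int_Q|\bP|^2d\nu=\int_Q|Dv|^2d\nu-\tr\ba(Q)\le\tr\bD_Q+\delta^2\nu(Q).
\]
On $Q'$ we set
\[
\eps_h=\delta+|\bB_{Q'}-\bB_Q|+\Big(\frac1{\nu(Q')}\int_{Q'}|\bP|^2d\nu\Big)^{1/2}.
\]
Then (i) holds, and \eqref{eq:carleson} follows from \eqref{eq:tele}, \eqref{eq:incr} and $K\delta^2=1$.

\emph{Step 3: proof of (ii).} Since $\zeta\circ v\in\Lip_0(Q)$, the definition of $\bP$ gives
\begin{equation}\label{eq:ident}
\int_QDv\,Dv^T\,\nabla\zeta(v)\,d\nu=\int_Q\bP\,Dv^T\,\nabla\zeta(v)\,d\nu ,
\end{equation}
and only the children in $S$ contribute. On the closure of a child the oscillation of $\nabla\zeta$ is $\lesssim\kappa:=\ell'\|D^2\zeta\|_\infty$. By \eqref{eq:gram} and the Cauchy--Schwarz inequality, for every $x\in Q'$,
\begin{align*}
\Big|\frac1{\nu(Q')}\int_{Q'}Dv\,Dv^T\nabla\zeta(v)\,d\nu-\bB_{Q'}^2\nabla\zeta(x)\Big|&\lesssim\delta^2|\nabla\zeta(x)|+\kappa,\\
\Big|\frac1{\nu(Q')}\int_{Q'}\bP\,Dv^T\nabla\zeta(v)\,d\nu\Big|&\lesssim\eps\big(|\bB_{Q'}\nabla\zeta(x)|+\kappa\big).
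\end{align*}
Write $\bB_{Q'}=\bB+\mathbf E$ on $Q'$, so that $|\mathbf E|\le\eps$. We integrate in $x$, sum over the children and use \eqref{eq:ident}. Since $\delta\le\eps$ and $1+\eps\le2K\eps^2$, this gives
\[
\Big|\int(\bB+\mathbf E)^2\nabla\zeta\,d\nu\Big|\lesssim\int\big(\eps|\bB\nabla\zeta|+\eps^2|\nabla\zeta|\big)d\nu+K\kappa\int_S\eps^2d\nu .
\]
It remains to observe that
\[
\xi\cdot(\bB+\mathbf E)^2\nabla\zeta=\beta^2\partial_\xi\zeta+\beta\,\xi\cdot\mathbf E\nabla\zeta+\xi\cdot\mathbf E\bB\nabla\zeta+\xi\cdot\mathbf E^2\nabla\zeta.\qedhere
\]
\end{proof}

\subsection{Construction of the test functions}

\begin{proposition}\label{prop:cube}
Let $h<K$ and let $Q\in\cG_h$ have side $Tr$. Let $Z\subset Q$ consist of points at distance at least $Tr/6$ from $\partial Q$, with at most one point in each cube of some grid of half-open cubes of side $r$. Then there are functions $\phi_y\in W^{1,q}(\R^n)$, $y\in Z$, equal to $1$ on $B(y,2r/T)$ and to $0$ outside $B(y,Tr/2)$, such that
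\[
r^q\sum_{y\in Z}\int|\nabla\phi_y|^qd\sigma\lesssim K^{q\gamma}(\log K)^2\int_Q\eps_h^2\,d\nu .
\]
\end{proposition}

\begin{proof}
By a dilation we may assume $r=1$, so that the children have side $1/T$. We write $\eps=\eps_h$.

\emph{Step 1: a family of boxes.} Let $b_1\ge\dots\ge b_n$ be the eigenvalues of $\bB=\bB_Q$, with orthonormal eigenvectors $\xi_1,\dots,\xi_n$. Put
\[
b=b_m,\qquad s=b^{2/\bar q},\qquad\eta=\frac1{Kb^2},\qquad a=\max\Big\{\frac\eta s,\Big(\frac\eta s\Big)^{1/m}\Big\}.
\]
From $\delta\le b\le\sqrt2$ we get $K^{-1}\lesssim a\lesssim K^{1/2}$ and $K^{-1}\lesssim sa\lesssim1$. Moreover
\begin{equation}\label{eq:param}
\eta\max\{1,a\}^j=sa^m,\qquad sa^{m-q}\lesssim K^{q\gamma-1}.
\end{equation}
The identity is checked separately for $\eta\le s$ and $\eta\ge s$. As for the inequality, $sa^{m-q}$ is the maximum of two functions of the form $cb^\kappa$, so it is largest at an endpoint of $[\delta,\sqrt2]$. For $b=\sqrt2$ it is $\simeq K^{q/m-1}$, and for $b=\delta$ it equals $K^{-(q-j)/\bar q}$. By \eqref{eq:gamma}, the larger of these two powers is $K^{q\gamma-1}$.

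For $t_0:=1/K\le t\le t_1:=1/b$ define
\[
d_l(t)=\begin{cases}a+tb_l&l\le j,\\ sa+tb_m&l=m,\\ 1&l>m,\end{cases}\qquad V(t)=\prod_{l=1}^nd_l(t).
\]
These lengths satisfy
\begin{equation}\label{eq:d}
K^{-1}\lesssim d_l(t)\lesssim K^{1/2},\qquad d_l(t)\ge t\max\{b_l,b\},\qquad d_l(t_1)\ge1.
\end{equation}
Also $d_l(t_0)\simeq a$ for $l\le j$ and $d_m(t_0)\simeq sa$, so that $V(t_0)\simeq sa^m$.

Given $y\in Z$, we use the coordinates $z_l=\xi_l\cdot(x-y)$. Let $E_t(y)$ be the box where $|z_l|\le d_l(t)$ for all $l$, and let $cE_t(y)$ be its dilate about $y$. Since $T\ge K^3$ and $K\ge K_0$, we have $2E_t(y)\subset B(y,T/6)\subset Q$, and the diameter of a child is less than $\min_ld_l(t)/100$. Comparing volumes, we see that no point belongs to more than
\begin{equation}\label{eq:overlap}
C\prod_l\max\{1,d_l(t)\}
\end{equation}
of the boxes $2E_t(y)$, $y\in Z$.

\emph{Step 2: the measure of the smallest boxes.} Fix $\chi\in C_c^\infty((-1,1);[0,1])$ with $\chi=1$ on $[-1/2,1/2]$, and set
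\[
\chi_t=\prod_l\chi\Big(\frac{z_l}{d_l(t)}\Big),\qquad M_y(t)=\frac1{V(t)}\int\chi_t^2\,d\nu,\qquad\omega=\frac{\eps^2}{b^2}\,\nu .
\]
Differentiating, we find
\[
M_y'(t)=-\frac1{V(t)}\sum_{i=1}^mb_i\int\partial_{\xi_i}\zeta_i\,d\nu,\qquad\text{where }\zeta_i=\frac{z_i}{d_i(t)}\chi_t^2 .
\]
We have $|\partial_{\xi_l}\zeta_i|\lesssim\chi_t/d_l(t)$, and \eqref{eq:d} gives
\[
|\nabla\zeta_i|\lesssim\frac{\chi_t}{tb},\qquad|\bB\nabla\zeta_i|\lesssim\frac{\chi_t}t,\qquad \frac KT\|D^2\zeta_i\|_\infty\lesssim\frac{K^3}T\le1.
\]
Apply Lemma \ref{lem:inv}(ii) and multiply by $t/b_i$. Since $b_i\ge b$ for $i\le m$, and $t\le1/b$, we obtain
\[
tb_i\Big|\int\partial_{\xi_i}\zeta_i\,d\nu\Big|\lesssim\int\chi_t\,\frac\eps b\,d\nu+\omega(2E_t(y)).
\]
By Young's inequality,
\[
t|M_y'(t)|\le\frac{M_y(t)}{\log K}+C\log K\,\frac{\omega(2E_t(y))}{V(t)}.
\]
The integrating factor $t^{1/\log K}$ is comparable to $1$ on $[t_0,t_1]$. Hence
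\[
M_y(t_0)\lesssim M_y(t_1)+\log K\int_{t_0}^{t_1}\frac{\omega(2E_t(y))}{V(t)}\,\frac{dt}t .
\]
We sum over $y$. By \eqref{eq:d} and \eqref{eq:overlap}, $\sum_yM_y(t_1)\lesssim\nu(Q)$. Since the $d_l$ are nondecreasing, \eqref{eq:overlap} also gives
\begin{equation}\label{eq:omega}
\sum_y\frac{\omega(2E_t(y))}{V(t)}\lesssim\omega(Q)\prod_l\max\Big\{1,\frac1{d_l(t_0)}\Big\}\simeq\frac{\max\{1,a\}^j}{V(t_0)}\,\omega(Q).
\end{equation}
Write $E(y)=E_{t_0}(y)$, and note that $\nu(\frac12E(y))\le V(t_0)M_y(t_0)$. Using \eqref{eq:omega} once more at $t=t_0$, we conclude that
\begin{equation}\label{eq:boxes}
\begin{aligned}
\sum_y(\nu+\omega)\big(\tfrac12E(y)\big)&\lesssim sa^m\nu(Q)+(\log K)^2\max\{1,a\}^j\omega(Q)\\
&\lesssim sa^mK(\log K)^2\int_Q\eps^2d\nu .
\end{aligned}
\end{equation}
In the last line we used $K\eps^2\ge1$, $b^{-2}=K\eta$ and \eqref{eq:param}.

\emph{Step 3: the test functions.} Let $g_y=\prod_l\chi(4z_l/d_l(t_0))$ and $\phi_y=g_y\circ u_{h+1}$. The function $g_y$ equals $1$ on $\frac18E(y)$ and vanishes outside $\frac14E(y)$, and $u_{h+1}$ maps each cube of $\cG_{h+1}$ into its closure. Thus $\phi_y=1$ on $B(y,2/T)$, and $\phi_y$ vanishes outside the children contained in $\frac12E(y)$. By the chain rule and \eqref{eq:uh},
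\[
\int|\nabla\phi_y|^qd\sigma\lesssim\sum_{Q'\subset\frac12E(y)}\nu(Q')\sum_{l=1}^nd_l(t_0)^{-q}\,(\xi_l\cdot\bA_{Q'}\xi_l)^{q/\bar q}.
\]
In the inner sum the terms with $l\le j$ are $\lesssim a^{-q}$, because $\bA_{Q'}\le\Id$. For $l\ge m$ we have $d_l(t_0)\gtrsim sa$ and, by Lemma \ref{lem:inv}(i), $\xi_l\cdot\bA_{Q'}\xi_l\le|\bB_{Q'}\xi_l|^2\le(b+\eps)^2$. These terms are therefore
\[
\lesssim(sa)^{-q}(b+\eps)^{2q/\bar q}=a^{-q}(1+\eps/b)^{2q/\bar q}\lesssim a^{-q}(1+\eps^2/b^2).
\]
So $\int|\nabla\phi_y|^qd\sigma\lesssim a^{-q}(\nu+\omega)(\frac12E(y))$, and the statement follows from \eqref{eq:boxes} and \eqref{eq:param}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cap}]
Let $\sigma\neq0$ be any finite positive measure. Take an even mollifier $\varrho$ supported in $B(0,2^{-K}/T)$, and let $\tilde\sigma$ be the sum of $\sigma*\varrho$ and of a Gaussian measure of mass $\sigma(\R^n)$. Suppose that $r=2^{-k}$ with $k<K$, and that $\phi\in W^{1,q}(\R^n)$ equals $1$ on $B(y,2r/T)$ and $0$ outside $B(y,Tr/2)$. Testing with $\phi*\varrho$ and using Jensen's inequality, we get
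\[
\capa_\sigma(y;r/T,Tr)\le\int|\nabla\phi|^qd\tilde\sigma .
\]
We may thus use the functions given by Proposition \ref{prop:cube} for the measure $\tilde\sigma$.

Split the indices $k$ into their residue classes modulo $2\log_2T\simeq\log K$. In one class the scales $2^{-k}$ have the form $r_h=r_0T^{-2h}$ with $0\le h<K$. For $\tau\in\{0,1/3\}^n$ consider the shifted grids
\[
\cG_h^\tau=\{Tr_h\,((0,1)^n+z+\tau):z\in\Z^n\},\qquad0\le h\le K.
\]
For fixed $\tau$ they are nested, because $T^2\equiv1$ modulo $3$. For every $y$ and $h$ there is a $\tau$ such that $y$ lies in a cube of $\cG_h^\tau$, at distance at least $Tr_h/6$ from its boundary. We assign each point of each $Z_k$ to such a $\tau$. By Proposition \ref{prop:cube}, \eqref{eq:carleson} and Lemma \ref{lem:nu}, one residue class and one $\tau$ contribute
\[
\lesssim K^{q\gamma}(\log K)^3\nu(\R^n)\lesssim K^{q\gamma}(\log K)^{\bar q+1}\sigma(\R^n).
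\]
There are $\lesssim\log K$ such pairs, and the theorem follows.
\end{proof}

\section{The relaxation gap}\label{sec:gap}

\subsection{Lower-bound inequality}

Each of the two terms in \eqref{eq:gamma} comes from its own family of configurations. In the first family the relaxed flows are spread over an $m$-plane.

\begin{proposition}\label{prop:plane}
Let $q\le n$. For each integer $K\ge2$ there is a configuration $A$ in $\R^m$ with $\log N\simeq K$ and $I_\alpha(A)\gtrsim K^{1/m}R_\alpha(A)$.
\end{proposition}

\begin{proof}
Note that $2\le m\le n$. Put $m'=m/(m-1)$ and $\kappa=(m-1)p$. Then $p\ge m'$ and $\kappa\ge m$, with equality exactly when $q=m$. Let $C_k$ be the set of centres of the $2^{km}$ dyadic cubes of side $2^{-k}$ in $[1,2)^m$. All the sources will be taken from these sets. The competitor $\Lambda_i=F_{P_i,0}\,dx$ in $\R^m$ and \eqref{eq:F} give
\begin{equation}\label{eq:Rplane}
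R_\alpha(A)\lesssim N^\alpha+\int_B\Big(\sum_{i<N}|x-P_i|^{-\kappa}\Big)^{1/p}dx
\end{equation}
for a fixed ball $B\subset\R^m$. The functions $g_k=(2^k\dist(\cdot,C_k))^{1-m}$ satisfy
\begin{equation}\label{eq:weak}
|\{g_k>t\}|\lesssim t^{-m'}\qquad\text{for all }t>0.
\end{equation}
For $i\ge2$, the $i$-th nearest point of $C_k$ to $x$ is at distance $\gtrsim2^{-k}i^{1/m}$. Hence, for $k\ge1$,
\begin{equation}\label{eq:lattice}
\sum_{y\in C_k}(2^k|x-y|)^{-\kappa}\lesssim\begin{cases}g_k(x)^p+k&\text{if }q=m,\\ g_k(x)^p+1&\text{if }q<m.\end{cases}
\end{equation}

\emph{Case $q=m$.} Take the grid $C_K$ as the set of sources. By \eqref{eq:Rplane}--\eqref{eq:lattice}, $R_\alpha(A)\lesssim2^{K(m-1)}K^{1-1/m}$. For $r\ge2^{-K}$ we have $\mu(\bar B(P_i,2r))\lesssim(2^Kr)^m$, so Lemma \ref{lem:lower} gives $I_\alpha(A)\gtrsim2^{K(m-1)}K$.

\emph{Case $q<m$.} For $1\le k\le K$, place $M_k=\lceil2^{(K-k)\kappa}\rceil$ sources at each point of $C_k$. Since $\kappa>m$, we have $N\simeq2^{K\kappa}$ and $N^\alpha\simeq2^{K(m-1)}$. The open cube of side $2^{-k}$ centred at $y\in C_k$ contains no point of $C_l$ for $l<k$. Thus
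\[
\mu(\bar B(y,2^{-k-2}))\le\sum_{l=k}^K2^{(l-k)m}M_l\lesssim M_k,
\]
and Lemma \ref{lem:lower} gives $I_\alpha(A)\gtrsim\sum_k2^{k(m-1)}M_k^\alpha\gtrsim2^{K(m-1)}K$. On the other hand, by \eqref{eq:Rplane} and \eqref{eq:lattice},
\[
R_\alpha(A)\lesssim2^{K(m-1)}\Big(K^{1/p}+\int_B\Big(\sum_{k=1}^Kg_k^p\Big)^{1/p}dx\Big).
\]
We split each $g_k$ at the level $t=K^{1/m'}$. By H\"older's inequality, \eqref{eq:weak} and $1<m'<p$, the last integral is
\[
\lesssim\sum_k\int_{\{g_k>t\}}g_k+\Big(\sum_k\int_{\{g_k\le t\}}g_k^p\Big)^{1/p}\lesssim Kt^{1-m'}+(Kt^{p-m'})^{1/p}=2t .
\]
Therefore $R_\alpha(A)\lesssim2^{K(m-1)}K^{1-1/m}$ in this case too.
\end{proof}

In the second family the flows run along a Cantor-like set of $j$-dimensional sheets, and change sheet at prescribed gates. The abstract model is Laakso's space \cite{Laakso}. For $q>2$ we keep the sheets parallel and pay for each change. For $q<2$ we bend them so that they meet at the gates. This uses slopes $K^{-1/2}$ on $K$ scales, a balance familiar from the Euclidean distortion of diamond graphs \cite{NeRa}.

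\begin{proposition}\label{prop:sheets}
Suppose that $q<n$ is not an integer. For each integer $K\ge2$ there is a configuration $A$ in $\R^{j+1}$ with $\log N\simeq K$ and
\[
I_\alpha(A)\gtrsim K^{\frac1q-\frac{q-j}{q\bar q}}R_\alpha(A).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the sources.} Put $\rho=2^{-1/(q-j)}<1/2$ and $H=K^{1/\bar q}$. For $1\le k\le K$ we define a set of gates $Y_k\subset\R^j$ and a function $\psi_k$ on $\R^j$. If $q>2$, let $Y_k=H\rho^k\Z^j$ and $\psi_k=1$. If $q<2$, so that $j=1$, let
\[
Y_k=H\rho^k(\Z+\tau_k),\qquad\psi_k(x)=\frac{\dist(x,Y_k)}{H\rho^k},
\]
where the phases $\tau_k$ are independent and uniformly distributed in $[0,1)$. For $w\in\Omega=\{-1,1\}^K$, the sheet $w$ is the graph of
\[
f_w(x)=\sum_{k=1}^Kw_k\rho^k\psi_k(x).
\]
The sources are the points $(x,f_w(x))$, indexed by $x\in X=\rho^K\Z^j\cap[1,1+H]^j$ and $w\in\Omega$. Since $2\rho^{-j}=\rho^{-q}$, we have $N\simeq H^j\rho^{-Kq}$.

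\emph{Step 2: the value of $(I_\alpha)$.} We claim that for each source $P=(x,f_w(x))$
\begin{equation}\label{eq:ball}
\mathbb E\,\mu(\bar B(P,2r))\lesssim(r/\rho^K)^q\qquad\text{for }\rho^K\le r\le1,
\end{equation}
the expectation being trivial for $q>2$. Choose $0\le k\le K$ with $r\simeq\rho^k$. There are $\lesssim(r/\rho^K)^j$ points $x'\in X$ with $|x-x'|\le2r$. Fix one of them, and suppose that $w'$ first differs from $w$ at an index $i\le k$. Then
\[
\mathbb P\big(|f_{w'}(x')-f_w(x)|\le2r\big)\lesssim\rho^{k-i}.
\]
For $q>2$ this holds because $\rho<1/2$ implies $|f_{w'}-f_w|\gtrsim\rho^i$. For $q<2$ we condition on all the phases except $\tau_i$. As $\rho^i|\psi_i(x)-\psi_i(x')|\le2r$, the event forces $2\rho^i\psi_i(x)$ to lie in a given interval of length $8r$, while $\psi_i(x)$ is uniformly distributed in $[0,1/2]$. The expected number of sources in the ball which lie above $x'$ is therefore
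\[
\lesssim2^{K-k}+\sum_{i\le k}2^{K-i}\rho^{k-i}\lesssim2^{K-k}\simeq(r/\rho^K)^{q-j},
\]
and \eqref{eq:ball} follows. We apply Jensen's inequality to $t\mapsto t^{-1/q}$ in Lemma \ref{lem:lower}. This shows that the phases can be fixed so that
\begin{equation}\label{eq:Isheets}
I_\alpha(A)\gtrsim N\int_{\rho^K}^1\frac{\rho^K}r\,dr\simeq KH^{j/q}N^\alpha .
\end{equation}

\emph{Step 3: a relaxed competitor.} Let $\pi$ be the uniform probability on $\Omega$, and let $\Omega_k(w)$ be the set of words whose first $k$ letters are those of $w$. For the source $(x,w)$ put $x_{K+1}=x$ and $x_0=0$, and for $1\le k\le K$ let $x_k$ be a point of $Y_k$ nearest to $x$. Then $|x_{k+1}-x_k|\lesssim H\rho^k$.

We move its unit mass in stages $k=K,\dots,0$. At the start of stage $k$ the mass lies above $x_{k+1}$, equally divided among the sheets of $\Omega_k(w)$. It is carried along these sheets to the points above $x_k$ by the lifts of $F_{x_{k+1},x_k}$. If $k\ge1$, half of the mass on each sheet then moves vertically to the sheet obtained by changing the $k$-th letter. If $k=0$, all the mass moves vertically to the origin. This defines a competitor $\Lambda=\Lambda^{\rm hor}+\Lambda^{\rm ver}$ in $(R_\alpha)$.

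The horizontal flow of $(x,w)$ is the $\pi$-average over $w'$ of the lift to the sheet $w'$ of
\[
G_{x,w}(z,w')=\sum_{k=0}^K2^k\,\mathbf 1_{\Omega_k(w)}(w')\,F_{x_{k+1},x_k}(z).
\]
By \eqref{eq:Fp}, $2^k\|F_{x_{k+1},x_k}\|_{L^p}\lesssim2^{k/p}H^{1-j/q}$. If the longest common prefix of $w$ and $w'$ has length $i$, then $\|G_{x,w}(\cdot,w')\|_{L^p}\lesssim2^{i/p}H^{1-j/q}$, and such words $w'$ have probability at most $2^{-i}$. Hence
\[
\|G_{x,w}\|_{L^p(dz\otimes\pi)}\lesssim K^\alpha H^{1-j/q}.
\]
All these fields are supported in $\{|z|\le CH\}$. Moreover $\int|\nabla f_{w'}(z)|^qd\pi(w')\le1$ for a.e. $z$: the gradient vanishes if $q>2$, and its mean square is $K/H^2=1$ if $q<2$. By the triangle inequality and H\"older's inequality,
\begin{align*}
\|\Lambda^{\rm hor}\|_\alpha&\le\iint(1+|\nabla f_{w'}|)\Big(\sum_{x,w}|G_{x,w}|^p\Big)^{1/p}dz\,d\pi(w')\\
&\lesssim H^{j/q}N^\alpha K^\alpha H^{1-j/q}=HK^\alpha N^\alpha .
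\end{align*}

The vertical move of stage $0$ is the same for all sources and costs $\lesssim N^\alpha$. If $q<2$ the other vertical moves have zero length, because $\psi_k=0$ on $Y_k$. If $q>2$, the vertical current of stage $k\ge1$ has mass at most $\rho^k$ and depends only on $(x_k,w_1,\dots,w_k)$. These data divide the sources into $\lesssim\rho^{-kj}2^k=\rho^{-kq}$ classes, and a class of $N'$ sources costs at most $\rho^k(N')^\alpha$. By concavity, stage $k$ costs $\lesssim\rho^k(\rho^{-kq})^{1/q}N^\alpha=N^\alpha$. Since $K=HK^\alpha$ for $q>2$, in both cases
\[
R_\alpha(A)\lesssim HK^\alpha N^\alpha .
\]
Together with \eqref{eq:Isheets}, this gives $I_\alpha(A)/R_\alpha(A)\gtrsim K^{1/q}H^{-(q-j)/q}$, as required.
\end{proof}

\subsection{Upper-bound inequality and main result}

We can now combine the examples with the capacity estimate.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $0<\alpha<1$ and $q=1/(1-\alpha)$, and let $\gamma$ be given by \eqref{eq:gamma}. There are constants $c,C>0$, depending only on $n$ and $\alpha$, such that for all $N\ge3$ the following holds.
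\begin{itemize}
\item[(i)] If $\alpha>1-1/n$, then $\Gamma(N)\le C$.
\item[(ii)] If $q\in\{2,\dots,n\}$, then $c(\log N)^{1-\alpha}\le\Gamma(N)\le C(\log N)^{1-\alpha}$.
\item[(iii)] For every $\alpha\le1-1/n$,
\[
c\,(\log N)^\gamma\le\Gamma(N)\le C(\log N)^\gamma(\log\log N)^4 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
If $\alpha>1-1/n$, then $q>n$, and (i) follows from Lemma \ref{lem:dyadic}(i) and (iii) by summing over $t$. Assume from now on that $q\le n$. For large $N$, the lower bounds follow from Propositions \ref{prop:plane} and \ref{prop:sheets}, with $K$ the integer part of a small multiple of $\log N$. For bounded $N$ they follow from $\Gamma\ge1$.

For the upper bounds, fix a configuration with at most $N$ points, scaled so that $\max_i|P_i|=1$. Then $R_\alpha(A)\ge1$, and the cubes of $\cW$ have side at most $1$. Let $K\simeq\log N$ be an integer with $2^K\ge N$, and with $K\ge K_0$ if $q$ is not an integer. The cubes of side at most $2^{-K}$ contribute at most $\sum_{k\ge K}2^{-k}N\le2R_\alpha(A)$ to $W(\cW)$. By Lemma \ref{lem:dyadic}(i), it remains to estimate $W(\cW')$, where $\cW'=\cW\cap\bigcup_{0\le k<K}\mathcal D_k$. Lemma \ref{lem:dyadic}(ii) with $M\lesssim K$ gives $W(\cW')\lesssim K^{1/q}R_\alpha(A)$. This proves (ii), and also (iii) when $q$ is an integer.

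Suppose that $q$ is not an integer. Let $T$ be as in Theorem \ref{thm:cap}, and set
\[
\cF=\{Q\in\cW':\dist(0,Q)\ge T\ell(Q)\}.
\]
By Lemma \ref{lem:dyadic}(iii), $W(\cW'\setminus\cF)\lesssim\log K\,R_\alpha(A)$. Let $\Lambda$ be any competitor in $(R_\alpha)$, and put $\sigma=|\Lambda|_\alpha$. For $Q\in\cF$, let $c_Q$ be the largest value of $\capa_\sigma(P_i;\ell(Q)/T,T\ell(Q))$ among the sources $P_i\in Q$. We apply Theorem \ref{thm:cap}, taking one maximizing source from each cube, and get
\begin{equation}\label{eq:cQ}
\sum_{Q\in\cF}\ell(Q)^qc_Q\lesssim K^{q\gamma}(\log K)^{\bar q+2}\|\Lambda\|_\alpha .
\end{equation}
Fix $\eta>0$. For $P_i\in Q\in\cF$, choose a function $\phi_{i,Q}$ admissible for the capacity above, with energy at most $c_Q+\eta$. Define
\[
\phi_i=\sum_{Q\in\cF,\ Q\ni P_i}\ell(Q)\mu(Q)^{-1/q}\phi_{i,Q}.
\]
Then $\phi_i(0)=0$ and $\sum_i\phi_i(P_i)=W(\cF)$. The gradient of $\phi_{i,Q}$ is supported where $\ell(Q)/T\le|x-P_i|\le T\ell(Q)$. At any point, therefore, $\lesssim\log K$ terms contribute to $\nabla\phi_i$, and
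\[
\sum_i\int|\nabla\phi_i|^qd\sigma\lesssim(\log K)^{q-1}\sum_{Q\in\cF}\ell(Q)^q(c_Q+\eta).
\]
By \eqref{eq:dual} and H\"older's inequality, $W(\cF)\le\|\Lambda\|_\alpha^{1/p}(\sum_i\int|\nabla\phi_i|^qd\sigma)^{1/q}$. Letting $\eta\to0$ and using \eqref{eq:cQ}, we arrive at
\[
W(\cF)\lesssim K^\gamma(\log K)^{1+(\bar q+1)/q}\|\Lambda\|_\alpha .
\]
Since $(\bar q+1)/q\le3$, taking the infimum over $\Lambda$ completes the proof.
\end{proof}

The last argument also shows that the power $K^{q\gamma}$ in Theorem \ref{thm:cap} is optimal, since a smaller one would contradict the lower bound in (iii).

\begin{remark}
A calibration in the sense of \cite{MaMa2}, or a generalized calibration in the sense of \cite[Section 3]{BOO}, proves minimality among normal currents. By Remark \ref{rem:norms}, its existence for the $\ell^{1/\alpha}$ norm forces $I_\alpha(A)\le nR_\alpha(A)$. Both values are continuous in $A$, and neither changes when sources are added at the sink. Hence, for every $0<\alpha\le1-1/n$ and every large $N$, there is a nonempty open set of configurations of $N$ points for which no optimal network can be calibrated. For $\alpha=1/2$, large planar square grids are already examples, by Proposition \ref{prop:plane}.
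\end{remark}

\begin{remark}
Theorem \ref{thm:main} concerns the $\ell^{1/\alpha}$ mass used in \cite{BOO,MaMa2}. It makes no claim about the larger local convex envelope of \cite{BoOrOu,BoOu}, whose definition involves one constraint for each subset of the sources.
\end{remark}

\end{document}
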